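\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\pd}{\partial}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dec}[1]{\|#1\|_{\mathrm{dec}}}

\begin{document}

\title[Concentration for UMD valued functions]{Measure concentration for UMD valued functions under the scalar log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

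\begin{abstract}
We prove that a reversible Markov semigroup satisfying the scalar log-Sobolev inequality of Gross converges exponentially fast on functions with values in any UMD Banach space, with constants depending only on this space and on the log-Sobolev constant. For UMD spaces of type $2$ we deduce a dimension free Poincar\'e inequality and Gaussian concentration of ``Lipschitz'' functions, for finite reversible chains and for measures on $\bR^n$ satisfying the log-Sobolev inequality. Neither a product structure nor a curvature bound is assumed.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

For real valued Lipschitz functions the standard road to Gaussian concentration is the log-Sobolev inequality (LSI), see \cite{L}, \cite{BGL} and the references there. If $f$ takes values in a Banach space $E$, the same argument shows that $\|f-\bE f\|_E$ stays close to its mean. The difficulty is to bound this mean.

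Borichev and Volberg \cite{BV} do this on the Hamming cube for all $E$ of finite cotype. Besides LSI they need the Pisier inequality of \cite{IVHV}, which comes from an explicit formula for the heat kernel; see also \cite{CE}. Huang and Tropp \cite{HT} treat general Markov semigroups, but only for matrices and under the Bakry--\'Emery condition. We show that for UMD spaces of type $2$ the scalar LSI alone bounds the mean.

\medskip

Let $(X_t)$ be a stationary reversible Markov process with invariant probability measure $\mu$, semigroup $P_t$ and Dirichlet form $\cE$. Integration with respect to $\mu$ is denoted by $\bE$. After a change of the time scale LSI reads
\begin{equation}
\label{LSI}
\bE \vf^2\big(\log \vf^2-\log \bE \vf^2\big)\le 2\,\cE(\vf)
\end{equation}
for real functions $\vf$ in the domain of $\cE$. When we speak about gradients we have in mind one of two cases.

\begin{enumerate}[(a)]
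\item The process is a chain on a finite set with jump rates $w(x,y)$. We put
$$
\Gamma^2(f)(x):=\frac12\sum_y w(x,y)\|f(y)-f(x)\|_E^2\,.
$$
On the cube $\{-1,1\}^n$, with $w=1/2$ on the edges, this is the gradient $\sum_i\|D_if(x)\|_E^2$ of \cite{BV}.
\item The process is the diffusion on $\bR^n$ with generator $\Delta-\nabla \Psi\cdot\nabla$, where $\Psi$ is smooth and $d\mu=e^{-\Psi}dx$. For $f$ of class $C^1$ we put
$$
\Gamma^2(f)(x):=\bE_G\Big\|\sum_{i=1}^n G_i\,\pd_i f(x)\Big\|_E^2\,,
$$
where $G_i$ are independent standard Gaussian variables.
\end{enumerate}
In both cases $\cE(\vf)=\bE\,\Gamma^2(\vf)$ for real $\vf$.

\medskip

Banach spaces are considered over the reals, and $\|f\|_2:=(\bE\|f\|_E^2)^{1/2}$. The sign $\lesssim$ hides a universal constant, and $\eps_i$ are independent random signs. The UMD constant $\beta$ of $E$ is the best constant in
$$
\Big\|\sum\theta_kd_k\Big\|_2\le\beta\Big\|\sum d_k\Big\|_2,\qquad \theta_k\in[-1,1],
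$$
for $E$-valued martingale differences $d_k$. It is the same for $E$ and $E^*$. Every UMD space has some type $s\in(1,2]$ and some cotype $Q\in[2,\infty)$:
$$
\frac1{C(E)}\Big(\sum\|v_i\|_E^Q\Big)^{1/Q}\le\Big\|\sum\eps_iv_i\Big\|_2\le T\Big(\sum\|v_i\|_E^s\Big)^{1/s}.
$$
For these facts see \cite{HNVW}. We denote
$$
\gamma:=1-\frac1s\,,\qquad A(E):=\beta^3\,T\,Q\,C(E)\,.
$$
If $s=2$, let $M(E)$ be the best constant in $\|\sum d_k\|_2\le M(E)(\sum\|d_k\|_2^2)^{1/2}$. Inserting random signs we see that $M(E)\le\beta T$.

\medskip

Let us recall what was known. The heat semigroup of the cube converges on $L^2(E)$ uniformly in $n$ if and only if $E$ has nontrivial type \cite{P2}, \cite{MN}. For a general semigroup one usually starts from the spectral gap and compares $E$ with a Hilbert space, by interpolation \cite{P4} or by a Mazur type map \cite{Ma}, \cite{N}. For unconditional norms see also \cite{Po}, and for matrices see \cite{ABY}, \cite{HT1}. These methods need extra structure of $E$. Rubio de Francia \cite{RdF} asked whether every UMD space is an interpolation space between a Hilbert space and a UMD space, and we use no representation of this kind. Entropy methods for matrices, as in \cite{Er}, start from a matrix valued entropy inequality rather than from a scalar one.

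\section{Main ideas}
\label{idea}

LSI says that a piece of information about $X_0$ is worth only the fraction $e^{-t}$ of itself as information about $X_t$. So if we replace it by $r\approx e^t/2$ conditionally independent samples of $X_t$, the amount of information is halved. By type, the conditional mean of $f(X_t)$ hardly changes. In a space of dimension $d$ about $\log d$ such resamplings destroy all the relevant information.

In general there is no bound on the number of resamplings. We then build a filtration whose information grows geometrically, and in which every step contains a greedy choice. Resampling shows that one greedy choice captures as much correlation as the next $L$ steps together. So the greedy choices capture $L$ times the total correlation, and by the UMD property the total correlation is $\lesssim\beta/L$. The errors are controlled by martingale increments of $f$ and are added up by decoupling.

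\begin{thm}
\label{relax}
Let \eqref{LSI} hold, and let $E$ be a UMD space of type $s>1$ and cotype $Q$. Then for all $f\in L^2(\mu;E)$ and $t\ge0$
$$
\|P_tf-\bE f\|_2\le c_0\,A(E)\,(1+t)\,e^{-\gamma t/2}\,\|f\|_2\,,
$$
where $c_0$ is a universal constant.
\end{thm}

\begin{thm}
\label{conc}
Let \eqref{LSI} hold in case {\rm(a)} or {\rm(b)}, and let $E$ be a UMD space of type $s=2$. Then for $f\in L^2(\mu;E)$, of class $C^1$ in case {\rm(b)},
\begin{equation}
\label{poinc}
\bE\|f-\bE f\|_E^2\le c_0\,M(E)^2\log A(E)\;\bE\,\Gamma^2(f)\,.
\end{equation}
If $\Gamma^2(f)\le1$ everywhere, then
\begin{equation}
\label{expo}
\bE e^{\frac18\|f-\bE f\|_E^2}\le e^{c_0M(E)^2\log A(E)}\,.
\end{equation}
\end{thm}

In finite dimension one can do without the UMD constant, at the price of a double logarithm.

\begin{thm}
\label{fin}
Let \eqref{LSI} hold, and let $E$ be a normed space of dimension $d$ with type $s>1$ constant $T$. Then
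$$
\|P_tf-\bE f\|_2\le c_0\,T\,\big(t+\log (ed)\big)\,e^{-\gamma t}\,\|f\|_2\,.
$$
For $s=2$, Theorem \ref{conc} holds for $E$ with $A(E)$ replaced by $eT\log(ed)$.
\end{thm}

\begin{rem}
It is stressed in \cite{BV} that on the cube the constant in the exponent does not depend on the cotype. The same happens here. The rate $\gamma/2$ in Theorem \ref{relax} depends only on the type, and $\beta$, $Q$, $C(E)$ enter \eqref{poinc} under a logarithm.
\end{rem}

\begin{rem}
Several ingredients are borrowed. The information form of hypercontractivity comes from \cite{AG}, \cite{Na}. Replacing a mean by a few samples is Maurey's empirical method \cite{P1}, and the condition that $r$ times the contraction coefficient be less than $1$ is familiar from noisy circuits \cite{ES}. Greedy filtrations appear in \cite{Ta}, and conditioning on a suitably chosen number of samples appears in \cite{Mo}. Decoupling is due to McConnell \cite{McC} and Hitczenko, see \cite{HNVW}. The passage from Theorem \ref{relax} to \eqref{poinc} follows \cite{NPSS} and \cite{N}.
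\end{rem}

\section{Combining LSI \cite{G} with resampling and decoupling}
\label{comb}

Fix $t$ and put $\rho=e^{-t}$. By Gross's theorem \cite{G}, \cite{BGL}, inequality \eqref{LSI} implies that $P_t$ is a contraction from $L^{1+\rho}$ to $L^{1+1/\rho}$. So the pair $(X,Y)=(X_0,X_t)$ satisfies
\begin{equation}
\label{HC}
\bE\,\vf(X)\psi(Y)\le\|\vf(X)\|_{L^{1+\rho}}\|\psi(Y)\|_{L^{1+\rho}},\qquad \vf,\psi\ge0\,.
\end{equation}

It is enough to estimate $\|P_tf-\bE f\|_2$ for simple $f$, and so for finite dimensional $E$. This norm is the supremum of $\bE\langle g(X_0),f(X_t)-\bE f\rangle$ over simple $g$ in the unit ball of $L^2(E^*)$. Property \eqref{HC} passes to functions of $X$ and of $Y$. Hence \emph{we assume from now on that all random variables take finitely many values}, that \eqref{HC} holds and that $\|f(Y)\|_2\le1$. We have to estimate
$$
\|\bE[f(Y)|X]-\bE f(Y)\|_2\,.
$$
This is at most $2$, so we may assume $\rho\le1/4$. We put
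$$
r:=\lfloor 1/(2\rho)\rfloor,\qquad\text{so that}\quad r\ge2,\quad 1/4\le r\rho\le1/2\,.
$$

We write $I(U;V|H)$ for conditional mutual information. We use the chain rule, the data processing inequality, Pinsker's inequality, and the bound
$$
I(V_1,\dots,V_j;W|H)\le\sum_i I(V_i;W|H)
$$
for $V_i$ independent given $(W,H)$; see \cite{CT}.

A new variable is \emph{drawn from $W$} if it is obtained from $W$ by a Markov kernel with fresh randomness. Given $W$, it is then independent of all variables introduced before. A \emph{replica of $V$ given $W$} is a variable $V'$ drawn from $W$ with the kernel $\bP(V\in\cdot\,|W)$. Thus $(W,V')$ has the law of $(W,V)$.

\begin{prop}
\label{info}
If $U$ and $Y$ are independent given $(X,H)$, then
$$
I(U;Y|H)\le\rho\, I(U;X|H)+2\,I(H;X,Y)\,.
$$
\end{prop}

\begin{proof}
Let $\nu$ be a law absolutely continuous with respect to the law of $(X,Y)$. Let $\vf^{1+\rho}$ and $\psi^{1+\rho}$ be the densities of its marginals, and let $\mathcal D$ denote relative entropy with respect to the original laws. By the variational formula for entropy and by \eqref{HC},
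$$
\frac{\mathcal D(\nu_X)+\mathcal D(\nu_Y)}{1+\rho}=\int\log(\vf\psi)\,d\nu\le \mathcal D(\nu)+\log\bE\,\vf\psi\le \mathcal D(\nu)\,.
$$
Take for $\nu$ the conditional law given $V=(U,H)$ and average. We get
$$
I(V;X)+I(V;Y)\le(1+\rho)I(V;X,Y)\,.
$$
The left hand side is at least $I(U;X|H)+I(U;Y|H)$. On the right, $I(V;X,Y)=I(H;X,Y)+I(U;X|H)$.
\end{proof}

Type will be used only through the following consequence of symmetrization. If $v_1,\dots,v_r$ are random vectors that are independent given a $\sigma$-algebra $\cA$, then
\begin{equation}
\label{type}
\Big\|\frac1r\sum_{i=1}^r\big(v_i-\bE[v_i|\cA]\big)\Big\|_2\le\frac2r\Big\|\sum_{i=1}^r\eps_iv_i\Big\|_2\le2Tr^{-\gamma}\max_i\|v_i\|_2\,.
\end{equation}

\begin{prop}[Resampling]
\label{res}
Let $H,U_0$ be random variables, let $D_1,\dots,D_r$ be random vectors in $E$, and let $\bar D=\frac1r\sum D_i$. Define inductively $U_{m+1}=(D_1^m,\dots,D_r^m)$, where $D_i^m$ is a replica of $D_i$ given $(H,U_m)$. Put
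$$
b_m=\bE[\bar D|H,U_m],\qquad \xi_m=\frac1r\sum_{i=1}^rD_i^m-b_m\,.
$$
Then
\begin{equation}
\label{res1}
I(U_{m+1};X|H)\le\sum_{i=1}^rI(U_m;D_i|H),\qquad \|b_m-b_{m+1}\|_2\le2\|\xi_m\|_2\,.
\end{equation}
If $g=g(X)$ takes values in $E^*$ and $a_m=\bE[g|H,U_m]-\bE[g|H]$, then
\begin{equation}
\label{res2}
\bE\langle a_m-a_{m+1},\bar D\rangle=\bE\langle a_{m+1},\xi_m\rangle\,.
\end{equation}
\end{prop}

\begin{proof}
The variable $U_{m+1}$ is drawn from $(H,U_m)$ and has conditionally independent coordinates. So
$$
I(U_{m+1};X|H)\le I(U_{m+1};U_m|H)\le\sum_iI(D_i^m;U_m|H)\,,
$$
and here $D_i^m$ can be replaced by $D_i$. For the same reason $a_{m+1}$ and $b_{m+1}$ are the conditional expectations of $a_m$ and $b_m$ given $(H,U_{m+1})$.

Now $b_m+\xi_m$ is a function of $U_{m+1}$. Therefore
$$
b_m-b_{m+1}=\bE[\xi_m|H,U_{m+1}]-\xi_m\,,
$$
which finishes \eqref{res1}. Also
$$
\bE\langle a_m-a_{m+1},\bar D\rangle=\bE\langle a_m-a_{m+1},b_m\rangle=-\bE\langle a_m-a_{m+1},\xi_m\rangle\,.
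$$
Finally $\bE\langle a_m,\xi_m\rangle=0$, because $\bE[\xi_m|H,U_m]=0$.
\end{proof}

\subsection{Estimate for a space of dimension $d$}
\label{findim}

With constant $H$, Proposition \ref{info} says that
\begin{equation}
\label{sdpi}
I(U;Y)\le\rho I(U;X)
\end{equation}
whenever $U$ and $Y$ are independent given $X$. Apply this to $U=\pm1$ with $\bP(U=\pm1|X)=(1\pm \theta\vf(X))/2$, where $\bE\vf=0$, and let $\theta\to0$. We get $\operatorname{Var}\bE[\vf|Y]\le\rho\operatorname{Var}\vf$. By duality $\operatorname{Var}\bE[\psi|X]\le\rho\operatorname{Var}\psi$ for real $\psi=\psi(Y)$.

Let $f'=f\,\mathbf 1_{\{\|f\|_E\le r\}}$ and $\psi=\|f-f'\|_E$. Then $\bE\psi\le1/r$, and so
$$
\|\bE[f-f'|X]-\bE(f-f')\|_2\le\sqrt\rho+2/r\,.
$$

The ball of radius $r$ in $E$ has a $1/r$-net with at most $(3r^2)^d$ points. Let $U_0$ be a point of this net nearest to $\bE[f'|X]$. Apply Proposition \ref{res} with constant $H$ and all $D_i=f'(Y)$. We have
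$$
\|\bE[f'|X]-b_0\|_2\le2/r,\qquad I(U_0;X)\le d\log(3r^2)\,.
$$
By \eqref{res1}, \eqref{sdpi} and \eqref{type},
$$
I(U_{m+1};X)\le\tfrac12I(U_m;X),\qquad\|b_m-b_{m+1}\|_2\le4Tr^{-\gamma}\,.
$$
After $N\lesssim\log(rd)$ steps we have $I(U_N;Y)\le r^{-4}$. Pinsker's inequality then gives $\|b_N-\bE f'\|_2\le r\sqrt{2I(U_N;Y)}\le\sqrt2/r$. Altogether
$$
\|\bE[f|X]-\bE f\|_2\lesssim Tr^{-\gamma}\log(rd)\,,
$$
which is the first claim of Theorem \ref{fin}.

\subsection{The decoupled norm}

Let $\cF_0\subset\dots\subset\cF_J$ be $\sigma$-algebras. Let $u=(u_j)_{j<J}$ be random vectors in $E$ or in $E^*$ with $\bE[u_j|\cF_j]=0$. We do not require $u_j$ to be $\cF_{j+1}$-measurable. Put
$$
\dec{u}:=\Big\|\sum_j\tilde u_j\Big\|_2\,,
$$
where, given $\cF_J$, the vectors $\tilde u_j$ are independent and $\tilde u_j$ has the conditional law of $u_j$ given $\cF_j$. This number depends only on these conditional laws.

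\begin{prop}
\label{dec}
The quantity $\dec{\cdot}$ is a seminorm with the following properties.
\begin{enumerate}[\rm(i)]
\item $|\sum_j\bE\langle v_j,u_j\rangle|\le\dec v\dec u$.
\item $\dec{(\bE[u_j|\cG_j])_j}\le\dec u$ for any $\sigma$-algebras $\cG_j\supset\cF_j$.
\item If $u_j^1,\dots,u_j^r$ are $E$-valued and independent given $\cG_j\supset\cF_j$ for each $j$, then $\xi_j=\frac1r\sum_i(u^i_j-\bE[u^i_j|\cG_j])$ satisfies
$$
\dec\xi\le2Tr^{-\gamma}\max_i\dec{u^i}\,.
$$
\item If each $u_j$ is $\cF_{j+1}$-measurable, then $\dec u\le\beta\|\sum u_j\|_2$.
\end{enumerate}
\end{prop}

\begin{proof}
Make the copies jointly for all the variables carrying the index $j$, including a variable that generates $\cG_j$. The triangle inequality is then clear. Since the copies are conditionally independent and centered, $\sum\bE\langle v_j,u_j\rangle=\bE\langle\sum\tilde v_j,\sum\tilde u_j\rangle$. This gives (i).

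Let $\cA$ be generated by $\cF_J$ and the copies of all $\cG_j$. Then (ii) is Jensen's inequality for $\bE[\sum\tilde u_j|\cA]$, and (iii) is \eqref{type} for $v_i=\sum_j\tilde u^i_j$.

Property (iv) is the decoupling inequality, and we recall its proof. Let $\cA_j$ be generated by $\cF_j$ and $\tilde u_0,\dots,\tilde u_{j-1}$. Given $\cA_j$, the vectors $u_j$ and $\tilde u_j$ are independent, centered and equally distributed. Hence
$$
\tfrac12(u_0+\tilde u_0),\ \ \tfrac12(u_0-\tilde u_0),\ \ \tfrac12(u_1+\tilde u_1),\ \ \tfrac12(u_1-\tilde u_1),\ \dots
$$
are martingale differences for $\cA_0\subset\cA_0\vee\sigma(u_0+\tilde u_0)\subset\cA_1\subset\dots$. Their sum is $\sum u_j$ and their alternating sum is $\sum\tilde u_j$.
\end{proof}

\subsection{A filtration with geometrically growing information}
\label{filt}

Fix an $E^*$-valued $g=g(X)$ with $\|g\|_2\le1$. Let $Y_1,\dots,Y_r$ be replicas of $Y$ given $X$. We denote
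$$
\om=(X,Y_1,\dots,Y_r),\qquad f_i=f(Y_i),\qquad\bar f=\frac1r\sum_{i=1}^r f_i\,,
$$
$$
B=\bE[f(Y)|X],\qquad\zeta=\bar f-B\,.
$$
By \eqref{type}, $\|\zeta\|_2\le2Tr^{-\gamma}$. To prove Theorem \ref{relax} we have to estimate from above
$$
\kappa:=\bE\langle g-\bE g,B\rangle\,.
$$

Fix positive integers $L,R$ and a small $\delta>0$. Put $\delta_k=\delta\,(8rR)^k$. We construct random variables $H_0,H_1,\dots$, each of them a function of the next one, such that
\begin{equation}
\label{budget}
I(H_k;\om)\le\delta_k\,.
\end{equation}
We write $g_k=\bE[g|H_k]$. Let $H_0$ be constant. Given $H_0,\dots,H_k$, the variable $H_{k+1}$ consists of $H_k$ and the following three items.

\medskip

\emph{1. A greedy choice.} For $Z$ drawn from $(\om,H_k)$ put
$$
\pi_k(Z)=\bE\big\langle\bE[g|H_k,Z]-g_k,\ \bar f\big\rangle\,.
$$
Let $\pi_k$ be the supremum of $\pi_k(Z)$ over all such $Z$ with $I(Z;\om|H_k)\le5r\delta_k$. We include one of them, $Z_k$, for which $\pi_k(Z_k)\ge\pi_k-2^{-k}\delta$.

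\medskip

\emph{2. A chance to see everything.} Let $h>0$ be an upper bound for the Shannon entropy of $\om$. We toss an independent coin with success probability $\min(1,\delta_k/h)$. We include $\om$ in case of success, and a blank symbol otherwise.

\medskip

\emph{3. Replicas of the last $L$ steps.} This item is absent if $k<L$. Otherwise put $j=k-L$. Let $U^j$ be a replica of $H_{j+L}$ given $(X,H_j)$. For each $i\le r$ let $V^j_{i,1},\dots,V^j_{i,R}$ be replicas of $U^j$ given $(Y_i,H_j)$. We include all $V^j_{i,l}$. We do not include $U^j$.

\medskip

Let us check \eqref{budget}. Given $H_k$, the first two items carry at most $5r\delta_k$ and $\delta_k$ information about $\om$. For the third one notice that
\begin{equation}
\label{U0}
I(U^j;X|H_j)=I(H_{j+L};X|H_j)\le\delta_{j+L}\,.
\end{equation}
So each $V=V^j_{i,l}$ satisfies
$$
I(V;\om|H_k)\le I(V;\om,H_k|H_j)=I(V;Y_i|H_j)=I(U^j;Y_i|H_j)\le\delta_k\,.
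$$
All the included variables are independent given $(\om,H_k)$. Therefore
$$
I(H_{k+1};\om)\le(2+5r+rR)\,\delta_k\le\delta_{k+1}\,.
$$

By item 2 there is $k_*>L$ such that $\om$ is a function of $H_{k_*}$. So $g_k=g$ for $k\ge k_*$. We stop the construction at $H_{k_*+L}$. Below $k$ always runs over $0\le k<k_*$.

The sum $\sum_k(\bE[g|H_k,Z_k]-g_k)$ is a martingale transform of $g-\bE g$ with multipliers $0$ and $1$. Since $\|\bar f\|_2\le1$, we get
\begin{equation}
\label{greedy}
\sum_k\pi_k\le2\beta+2\delta\,.
\end{equation}

\subsection{Estimate for a general UMD space}
\label{general}

We now show that $\sum_k\pi_k$ is at least $L\kappa$, up to small errors.

Split the indices $k$ into $L+1$ residue classes modulo $L+1$. For a sequence indexed by one class $\cK$ we take the decoupled norm with respect to the filtration $\dots,H_k,H_{k+L+1},\dots$, $k\in\cK$. Notice that the variables $V^k_{i,l}$ are a part of $H_{k+L+1}$.

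\medskip

\emph{Choice of the vectors to be resampled.} For $0\le l\le R$ put
$$
f_{k,i,l}=\bE[f_i|H_k,V^k_{i,1},\dots,V^k_{i,l}]\,.
$$
Fix $\cK$ and $i$, and let $F_l=\sum_{k\in\cK}(f_{k,i,l+1}-f_{k,i,l})$ for $0\le l<R$. Ordered first by $k$ and then by $l$, the $\sigma$-algebras appearing here increase. So for every choice of signs $\sum_l\eps_lF_l$ is a martingale transform of $f_i-\bE f_i$. By Minkowski's inequality and cotype,
$$
\Big(\sum_l\|F_l\|_2^Q\Big)^{1/Q}\le C(E)\Big\|\sum_l\eps_lF_l\Big\|_2\le2\beta C(E)\,.
$$
Hence there is $\tau=\tau(\cK,i)<R$ with $\|F_\tau\|_2\le2\beta C(E)R^{-1/Q}$. For $k\in\cK$ we put
$$
D_{k,i}=f_{k,i,\tau}-f_{k,i,0},\qquad\eta_{k,i}=f_{k,i,\tau+1}-f_{k,i,\tau}\,.
$$
The vector $D_{k,i}$ is a conditional expectation of $\bE[f_i|H_{k+L+1}]-\bE[f_i|H_k]$. So (ii) and (iv) of Proposition \ref{dec} give
\begin{equation}
\label{Deta}
\dec{(D_{k,i})_{k\in\cK}}\le2\beta,\qquad\dec{(\eta_{k,i})_{k\in\cK}}\le2\beta^2C(E)R^{-1/Q}\,.
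\end{equation}

\medskip

\emph{Resampling.} For each $k$ apply Proposition \ref{res} with $H=H_k$, $U_0=U^k$ and $D_i=D_{k,i}$. Call the resulting objects $U_{k,m}$, $\bar D_k$, $a_{k,m}$, $\xi_{k,m}$. By construction, given $H_k$ the sequence
\begin{equation}
\label{chain}
(V^k_{i,l})_{l\le R}\ -\ Y_i\ -\ X\ -\ U_{k,0}\ -\ U_{k,1}\ -\ \cdots
\end{equation}
is a Markov chain. In particular $I(U_{k,m};D_{k,i}|H_k)\le I(U_{k,m};Y_i|H_k)$. So \eqref{res1}, Proposition \ref{info} and \eqref{budget} give
$$
I(U_{k,m+1};X|H_k)\le\tfrac12I(U_{k,m};X|H_k)+2r\delta_k\,.
$$
Put $N=\lceil L\log_2(8rR)\rceil$. Starting from \eqref{U0} we obtain
$$
I(U_{k,N};\om|H_k)=I(U_{k,N};X|H_k)\le2^{-N}\delta_{k+L}+4r\delta_k\le5r\delta_k\,.
$$
Thus the conditional law of $U_{k,N}$ given $(\om,H_k)$ is one of the competitors in the greedy choice, and
\begin{equation}
\label{compet}
\bE\langle a_{k,N},\bar f\rangle\le\pi_k\,.
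\end{equation}

\medskip

\emph{The loss in resampling.} The triple $(X,H_k,U^k)$ has the law of $(X,H_k,H_{k+L})$. Consequently,
\begin{equation}
\label{law}
(X,H_k,a_{k,0})\quad\text{has the law of}\quad(X,H_k,g_{k+L}-g_k)\,.
\end{equation}
Also $g_{k+L}-g_k$ is a conditional expectation of $g_{k+L+1}-g_k$, and $a_{k,m}=\bE[a_{k,0}|H_k,U_{k,m}]$. Proposition \ref{dec} and \eqref{Deta} now give
\begin{equation}
\label{axi}
\dec{(a_{k,m})_{k\in\cK}}\le2\beta,\qquad\dec{(\xi_{k,m})_{k\in\cK}}\le4\beta Tr^{-\gamma}\,.
\end{equation}

Write $f_i=f_{k,i,0}+D_{k,i}+(f_i-f_{k,i,\tau})$. The first term is a function of $H_k$, so its pairing with any $a_{k,m}$ has mean zero. By \eqref{res2},
\begin{align}
\label{loss}
\bE\langle a_{k,0}-a_{k,N},\bar f\rangle={}&\sum_{m<N}\bE\langle a_{k,m+1},\xi_{k,m}\rangle\notag\\
&+\frac1r\sum_{i=1}^r\bE\langle a_{k,0}-a_{k,N},f_i-f_{k,i,\tau}\rangle\,.
\end{align}
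By \eqref{chain}, in the last sum we may replace $a_{k,0}-a_{k,N}$ by
$$
u_k(H_k,U^k):=a_{k,0}-\bE[a_{k,N}|H_k,U^k]\,.
$$
On each class this sequence has decoupled norm at most $4\beta$.

Given $(Y_i,H_k)$, the variables $U^k,V^k_{i,1},\dots,V^k_{i,R}$ are independent and equally distributed. So we can exchange $U^k$ and $V^k_{i,\tau+1}$:
\begin{align*}
\bE\langle u_k(H_k,U^k),f_i-f_{k,i,\tau}\rangle&=\bE\langle u_k(H_k,V^k_{i,\tau+1}),f_i-f_{k,i,\tau}\rangle\\
&=\bE\langle u_k(H_k,V^k_{i,\tau+1}),\eta_{k,i}\rangle\,.
\end{align*}
This exchange does not change the conditional law of $u_k$ given $H_k$. Now sum \eqref{loss} over each class, using Proposition \ref{dec} (i), \eqref{Deta} and \eqref{axi}. Together with \eqref{compet} and \eqref{greedy} this gives
\begin{equation}
\label{upper}
\sum_k\bE\langle a_{k,0},\bar f\rangle\le2\beta+2\delta+8(L+1)\big(N\beta^2Tr^{-\gamma}+\beta^3C(E)R^{-1/Q}\big).
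\end{equation}

\medskip

\emph{Estimate of the same sum from below.} Put $\zeta_k=\bE[\zeta|X,H_k]$. Since $U^k$ is drawn from $(X,H_k)$, we have $\bE[\bar f|X,H_k,U^k]=B+\zeta_k$. By \eqref{law},
$$
\bE\langle a_{k,0},\bar f\rangle=\bE\langle g_{k+L}-g_k,B+\zeta_k\rangle\,.
$$
We also have $\bE\langle g_{k+L}-g_k,\zeta_{k+L}\rangle=\bE\langle g_{k+L}-g_k,\zeta\rangle$. Fix $0\le c<L$ and sum over $k\equiv c\pmod L$. The result is
$$
\bE\langle g-g_c,B\rangle+\bE\langle g-g_c,\zeta\rangle-\sum_{k\equiv c}\bE\langle g_{k+L}-g_k,\zeta_{k+L}-\zeta_k\rangle\,.
$$
The second term is at most $2\|\zeta\|_2$ in absolute value. The last sum equals
$$
\bE\Big\langle\sum_{k\equiv c}\eps_k(g_{k+L}-g_k),\ \sum_{k\equiv c}\eps_k(\zeta_{k+L}-\zeta_k)\Big\rangle\,.
$$
Both $(g_k)$ and $(\zeta_k)$ are martingales, each for its own filtration. So this is at most $4\beta^2\|\zeta\|_2$ in absolute value. Adding over $c$ we get
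\begin{equation}
\label{lower}
\sum_k\bE\langle a_{k,0},\bar f\rangle\ge L\kappa-\sum_{c<L}\|g_c-\bE g\|_2-12L\beta^2Tr^{-\gamma}\,.
\end{equation}

\medskip

By Pinsker's inequality and \eqref{budget}, $\|g_c-\bE g\|_2\le\sqrt{2\delta_c}\,\max\|g\|_{E^*}$. Compare \eqref{upper} with \eqref{lower} and let $\delta\to0$. We obtain
$$
\kappa\lesssim\frac\beta L+\beta^2\,T\,L\log(rR)\,r^{-\gamma}+\beta^3C(E)R^{-1/Q}\,.
$$
The choice $L=\lceil r^{\gamma/2}\rceil$, $R=\lceil r^Q\rceil$ gives
$$
\kappa\lesssim A(E)\,r^{-\gamma/2}\log r\,.
$$
As $e^t/4\le r\le e^t$, Theorem \ref{relax} is proved.

\subsection{The Poincar\'e inequality and the exponential moment}
\label{moments}

We return to the process $(X_t)$ and assume $s=2$. In case (b), cut-off and mollification reduce \eqref{poinc} to smooth compactly supported $f$ with values in a finite dimensional subspace. For such $f$, and for all $f$ in case (a),
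\begin{equation}
\label{energy}
\lim_{\theta\to0}\frac1{2\theta}\|f(X_\theta)-f(X_0)\|_2^2=\bE\,\Gamma^2(f)\,.
\end{equation}
In case (a) this is the definition of the rates. In case (b) It\^o's formula shows that $f(X_\theta)-f(X_0)$ differs from $\sqrt2\sum_iW^i_\theta\,\pd_if(X_0)$ by $o(\sqrt\theta)$ in $L^2$, where $W$ is the driving Brownian motion.

We use the forward--backward decomposition of \cite{NPSS}. Let $\theta=t/(2J)$ with an integer $J$, and put
$$
d_l=f(X_{(l+1)\theta})-P_\theta f(X_{l\theta}),\qquad d_l^*=f(X_{(l-1)\theta})-P_\theta f(X_{l\theta})\,.
$$
The $d_l$ are martingale differences. By reversibility so are the $d_l^*$, read backwards. All of them have norm at most $2\|f(X_\theta)-f(X_0)\|_2$. The sum of $d_l-d_l^*$ over odd $l<2J$ is $f(X_t)-f(X_0)$. So
$$
\|f-P_tf\|_2\le\|f(X_t)-f(X_0)\|_2\le4M(E)\sqrt J\,\|f(X_\theta)-f(X_0)\|_2\,.
$$
By \eqref{energy} the right hand side tends to $4M(E)(t\,\bE\Gamma^2(f))^{1/2}$ as $J\to\infty$.

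By Theorem \ref{relax} there is $t\lesssim\log A(E)$ with $\|P_tf-\bE f\|_2\le\frac12\|f-\bE f\|_2$. For this $t$ we have $\|f-\bE f\|_2\le2\|f-P_tf\|_2$, and \eqref{poinc} follows.

\medskip

Now let $\Gamma^2(f)\le1$, and put $\vf=\|f-\bE f\|_E$. In case (a) we have $\Gamma^2(\vf)\le1$, and in case (b) the function $\vf$ is $1$-Lipschitz. In both cases
$$
\cE(e^{\lambda\vf/2})\le\tfrac{\lambda^2}4\,\bE e^{\lambda\vf}\,.
$$
In case (a) this uses reversibility and $(e^{a/2}-e^{b/2})^2\le\frac18(a-b)^2(e^a+e^b)$. The Herbst argument \cite{L} gives
\begin{equation}
\label{tail}
\bP\{\vf\ge\bE\vf+u\}\le e^{-u^2/2},\qquad u\ge0\,.
\end{equation}
Hence
$$
\bE e^{\vf^2/8}\le e^{(\bE\vf)^2/4}\,\bE e^{(\vf-\bE\vf)_+^2/4}\le2e^{(\bE\vf)^2/4}\,,
$$
and \eqref{poinc} implies \eqref{expo}. Theorem \ref{conc} is proved.

In dimension $d$ the result of Section \ref{findim} allows us to take $t\lesssim\log(eT\log(ed))$. This completes the proof of Theorem \ref{fin}.

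\subsection{How sharp are these estimates?}
\label{sharp}

\emph{The logarithmic time cannot be improved.} Consider the cube $\{-1,1\}^n$ with odd $n$, and let $E=L^q(\{-1,1\}^n)$ with $q=4n$. Put $\vf(x)=\operatorname{sign}\sum x_i$ and $f(x)(z)=\vf(x_1z_1,\dots,x_nz_n)$. Then $\bE f=0$ and $\|f\|_2=1$. Keeping only the point $(1,\dots,1)$ and using Hoeffding's inequality, we get
$$
\|P_tf\|_2=\|P_t\vf\|_{L^q}\ge2^{-1/4}\big(1-2\exp(-ne^{-2t}/2)\big)\,.
$$
This is larger than $1/2$ as long as $t\le\frac12\log(n/4)$. For this space, with $s=2$, both $\log A(E)$ and $\log(eT\log(ed))$ are of order $\log n$.

\medskip

\emph{Type $2$ is necessary in Theorem \ref{conc}.} For $f(x)=\sum x_iv_i$ on the cube, \eqref{poinc} is the type $2$ inequality. So a UMD space satisfies a Poincar\'e inequality \eqref{poinc} with one constant for all chains obeying \eqref{LSI} if and only if it has type $2$.

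\medskip

\emph{LSI cannot be replaced by a spectral gap.} Take a $3$-regular expander on $n$ vertices, $E=\ell_q^n$ with $q=\log n$, and $f(x)=(\operatorname{dist}(x,z))_z$. Then $\Gamma^2(f)\lesssim1$ and $\bE\|f-\bE f\|_E^2\gtrsim q^2$, compare \cite{Ma}. For this space the constant in \eqref{poinc} is of order $q\log q$.

\medskip

We do not know whether nontrivial type can replace the UMD property in Theorem \ref{relax}, as it does on the cube. By Theorem \ref{fin}, for fixed $s$ and $T$ the time needed to halve the norm grows at most like $\log\log d$.

\section{Applications. A comparison with \cite{BV} and \cite{HT}}
\label{appl}

Pisier \cite{P3} proved \eqref{poinc} for the Gaussian measure with a universal constant and for any $E$. For UMD spaces of type $2$ we obtain the following extension.

\begin{thm}
\label{pisier}
Let $\mu$ be a probability measure on $\bR^n$ satisfying \eqref{LSI} with $\cE(\vf)=\bE|\nabla\vf|^2$ for smooth bounded Lipschitz $\vf$. Let $E$ be a UMD space of type $2$. Then every $f\in L^2(\mu;E)$ of class $C^1$ satisfies
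$$
\bE\|f-\bE f\|_E^2\le c_0\,M(E)^2\log A(E)\ \bE\,\bE_G\Big\|\sum_{i=1}^nG_i\,\pd_if\Big\|_E^2\,.
$$
\end{thm}

\begin{proof}
We may assume that $f$ is smooth and compactly supported. The convolution of $\mu$ with the Gaussian measure of covariance $\theta\,\mathrm{Id}$ has a smooth positive density. By tensorization it satisfies LSI with $2(1+\theta)$ in place of $2$. Rescale, apply Theorem \ref{conc} in case (b), and let $\theta\to0$.
\end{proof}

Let us see what the constants are for the Schatten class $E=S_q$, $2\le q<\infty$. Here $M(E)\lesssim\sqrt q$ by \cite{BCL}, we can take $Q=q$, and $A(E)$ is at most polynomial in $q$, see \cite{R}, \cite{HNVW}. So under the assumptions of Theorem \ref{conc}, \eqref{poinc} and \eqref{tail} give
\begin{equation}
\label{Sq}
\Gamma^2(f)\le1\ \Rightarrow\ \big(\bE\|f-\bE f\|_{S_q}^p\big)^{1/p}\lesssim\sqrt{q\log q}+\sqrt p\,,\qquad p\ge1\,.
\end{equation}
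The size of the matrices plays no role. Linear functions on the cube show that $\sqrt q$ is necessary here. By Section \ref{sharp}, a spectral gap cannot give less than $q$.

\medskip

When more is known about the measure, earlier results are better by the logarithm. On the cube \cite{IVHV} gives $\sqrt q$ in place of $\sqrt{q\log q}$. Under the Bakry--\'Emery condition \cite{HT} gives $\sqrt{\log d}$ for the operator norm of Hermitian $d\times d$ matrices, with a weaker Lipschitz assumption, while \eqref{Sq} gives $\sqrt{\log d\,\log\log d}$. We do not know whether this extra factor is necessary under LSI alone.

Also, Theorem \ref{conc} does not contain the theorem of \cite{BV}, which allows all spaces of finite cotype and the randomized gradient $\sum_i\eps_iD_if$. Our class of spaces is smaller. In exchange, the only property of the semigroup that we use, besides reversibility, is the scalar inequality \eqref{LSI}.

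\end{document}
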